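\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\defn}{:=}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\mprob}{\mathbb{P}}
\newcommand{\SST}{\mathbb{C}_{\mathrm{SST}}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Mstar}{M^*}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\Mtil}{\widetilde{M}}
\newcommand{\frob}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\inprod}[2]{\langle #1,\, #2 \rangle}

\title{\bf Stochastically Transitive Matrices: \\ An Elementary Proof of the Minimax Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shah, Balakrishnan, Guntuboyina and Wainwright proved that the minimax risk of estimating an $n \times n$ strongly stochastically transitive matrix, from one comparison per pair, lies between constant multiples of $1/n$ and $(\log n)^2/n$. Their upper bound uses a metric entropy theorem for bivariate monotone functions, chaining, localization and concentration of measure. We give a one-page proof that uses none of these. An explicit formula writes every such matrix as the mean of a random matrix with small variance and few possible values, and Hoeffding's lemma then completes the argument. The proof also saves a logarithm: the least-squares estimator has risk at most $14 \log(2n)/n$ for every $n \geq 2$.
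\end{abstract}

\section{Introduction}

When $n$ items are compared in pairs, a basic task is to estimate the probability with which each item beats each other one. Parametric models derive these probabilities from one score per item and a fixed link function. The assumption of \emph{strong stochastic transitivity} (SST) is much weaker. It asks only for a ranking in which a better item does at least as well as a worse one against every opponent.

The main theorem of Shah, Balakrishnan, Guntuboyina and Wainwright~\cite[Theorem 1]{SBGW} says that this weaker assumption costs very little. In normalized squared Frobenius norm, the minimax risk over the SST class is at least $c_\ell/n$ and at most $c_u (\log n)^2/n$, for universal positive constants $c_\ell$ and $c_u$. The difficult half is the upper bound. Its proof starts from the entropy theorem of Gao and Wellner~\cite{GW} and inserts it in a truncated Dudley integral. It then localizes the error by a star-shaped rescaling and a critical inequality, and applies concentration for convex Lipschitz functions.

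\paragraph{Our contributions:}
We prove both halves of this theorem from first principles, quoting only Hoeffding's lemma. The upper bound rests on one construction (Lemma~\ref{LemRound}). We sample a position in each row and each column of a monotone matrix, and from these $2n$ positions we form an unbiased copy of the matrix whose total variance is at most $2n\log(2n)$. Since the copy is unbiased, the analysis of least squares reduces directly to a maximum over a finite set. The resulting statement (Theorem~\ref{ThmMain}) has explicit constants and one logarithm instead of two. It also contains the tail bound that accompanies the theorem in~\cite{SBGW}.

\paragraph{Related work:}
Estimation of SST matrices was first analyzed by Chatterjee~\cite{Cha}, using a spectral method. The minimax bound of~\cite{SBGW} was extended to rectangular matrices by Mao, Pananjady and Wainwright~\cite{MPW}, and to tensors by Pananjady and Samworth~\cite[Proposition 1]{PS}. The squared logarithm persists in the latter result, and in the more recent account~\cite[Section 6.4]{GCV}. The case of a known ordering is treated by Chatterjee, Guntuboyina and Sen~\cite{CGS}. All the proofs of the SST upper bound that we know of rely on metric entropy estimates for monotone functions.

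The ingredients of our argument come from elsewhere. The closest work is that of H\"utter and Rigollet~\cite[Proposition 4 and Section 5.3]{HR} on total variation denoising. By a spectral calculation, they show that the pseudo-inverse of the discrete gradient on the $n \times n$ grid has columns of squared norm $O(\log n)$. They apply this to monotone matrices with known ordering, whose total variation is $O(n)$. We use the same two phenomena, but replace the pseudo-inverse by a left inverse in closed form. Its weights are the classical P\'olya urn flow on the quadrant; see Levin and Peres~\cite{LP}.

Replacing a convex combination by a random sample is Maurey's empirical method~\cite{Pis}. Its use with the bias--variance identity for a quadratic criterion is standard in convex aggregation (e.g.,~\cite{Lec} and~\cite[Lemma 8.3]{Bel}). Keeping a negative quadratic term, instead of localizing, is the offset method of Liang, Rakhlin and Sridharan~\cite{LRS}. Our lower bound uses the family of matrices from~\cite{SBGW}, and only makes the constant explicit. What we add is the construction in Lemma~\ref{LemRound}, and the observation that it suffices for least squares over all $n!$ orderings at once.

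\paragraph{Organization:}
Section~\ref{SecBackground} sets up the model, and Section~\ref{SecMain} states the theorem. Section~\ref{SecProofs} contains the complete proof. Section~\ref{SecDiscussion} closes with some remarks.

\section{Background and problem formulation}
\label{SecBackground}

We use the model of~\cite{SBGW}. Throughout, $n \geq 2$, $[n] = \{1, \ldots, n\}$, and logarithms are natural. For $n \times n$ matrices we write $\inprod{B}{D} = \sum_{i,j} B_{ij} D_{ij}$ and $\frob{D}^2 = \inprod{D}{D}$.

\subsection{Estimation of pairwise comparison probabilities}

Let $\Mstar_{ij} = 1 - \Mstar_{ji}$ be the probability that item $i$ beats item $j$, with $\Mstar_{ii} = \frac12$. We observe independent variables $Y_{ij} \sim \operatorname{Ber}(\Mstar_{ij})$ for $i \leq j$, and set $Y_{ji} = 1 - Y_{ij}$ for $i < j$. Define the noise matrix by
\begin{align*}
Y = \Mstar + W.
\end{align*}
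The entries $W_{ij}$ with $i \leq j$ are independent and centered, and each lies in a fixed interval of length one. For $i < j$ we have $W_{ji} = -W_{ij}$. An estimator is any matrix-valued function of $Y$. Since $Y$ takes finitely many values, measurability is automatic.

\subsection{Strong stochastic transitivity}
\label{SecSST}

The class $\SST$ consists of the matrices $M \in [0,1]^{n \times n}$ that satisfy $M_{ji} = 1 - M_{ij}$ for all $i, j$, and that admit a permutation $\pi$ of $[n]$ with
\begin{align*}
M_{ik} \geq M_{jk} \qquad \mbox{for all $k \in [n]$, whenever $\pi(i) < \pi(j)$.}
\end{align*}
For such a pair $(i,j)$ we also have $M_{ki} \leq M_{kj}$.

Call a matrix in $[0,1]^{n \times n}$ \emph{monotone} if all of its rows and columns are non-increasing. An SST matrix becomes monotone when its rows are listed in increasing order of $\pi$ and its columns in decreasing order of $\pi$. Thus every member of $\SST$ arises from a monotone matrix by one of $n!$ fixed rearrangements of the entries.

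\section{Main result}
\label{SecMain}

As in~\cite{SBGW}, the upper bound is proved for the least-squares estimator
\begin{align}
\label{EqnLS}
\Mhat \in \operatorname*{arg\,min}_{M \in \SST} \frob{Y - M}^2.
\end{align}
A minimizer exists because $\SST$ is compact, and ties may be broken in any way.

\begin{theorem}
\label{ThmMain}
For every $n \geq 2$,
\begin{subequations}
\begin{align}
\label{EqnMinimax}
\frac{1}{24 n} \; \leq \; \inf_{\Mtil} \sup_{\Mstar \in \SST} \frac{1}{n^2} \Exs \frob{\Mtil - \Mstar}^2 \; \leq \; \frac{14 \log(2n)}{n},
\end{align}
where $\Mtil$ ranges over all estimators. The least-squares estimator~\eqref{EqnLS} achieves the upper bound. Moreover, for every $\Mstar \in \SST$ and $t \geq 0$, it satisfies
\begin{align}
\label{EqnTail}
\mprob \Big[ \frob{\Mhat - \Mstar}^2 \geq 14 n \log(2n) + 4t \Big] \leq e^{-t}.
\end{align}
\end{subequations}
\end{theorem}

Since $\log(2n) \leq 3 (\log n)^2$ for $n \geq 2$, the bounds~\eqref{EqnMinimax} give Theorem 1 of~\cite{SBGW} with $c_\ell = 1/24$ and $c_u = 42$. Taking $t = n$ in~\eqref{EqnTail} gives the high probability bound stated after that theorem.

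For the minimax risk alone, the order $(\log n)/n$ could also be deduced from the Gao--Wellner theorem, by minimizing over a net of radius $\sqrt{n \log n}$ instead of over $\SST$. That route leaves the main work to the entropy theorem, and it changes the estimator. For the estimator~\eqref{EqnLS} itself, we are not aware of an earlier bound of this order.

\section{Proof of main result}
\label{SecProofs}

We use Hoeffding's lemma~\cite{Hoe} in the following form: if $X$ is centered and lies in an interval of length one, then $\Exs e^{sX} \leq e^{s^2/8}$ for all $s \in \real$.

\subsection{Proof of upper bound}

The shape constraint enters only through the following lemma. We write $\Exs_A$ for expectation over its auxiliary randomness, which is unrelated to the data.

\begin{lemma}
\label{LemRound}
There is a set $\Aset \subset \real^{n \times n}$, depending only on $n$ and with $|\Aset| \leq (2n)^{3n}$, that has the following property. For every $M \in \SST$, some random matrix $A$ with values in $\Aset$ satisfies
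\begin{align*}
\Exs_A [A] = M \qquad \mbox{and} \qquad \Exs_A \frob{A - M}^2 \leq 2n \log(2n).
\end{align*}
\end{lemma}

We first deduce the upper bound, and then prove the lemma. For $B \in \real^{n \times n}$, define
\begin{align*}
\Phi(B) \defn \inprod{W}{B - \Mstar} - \tfrac14 \frob{B - \Mstar}^2.
\end{align*}
Fix a realization of $Y$. Expanding the inequality $\frob{Y - \Mhat}^2 \leq \frob{Y - \Mstar}^2$ shows that $\frac14 \frob{\Mhat - \Mstar}^2 \leq \Phi(\Mhat)$. Let $A$ be the random matrix that Lemma~\ref{LemRound} assigns to $\Mhat$. By the bias--variance identity,
\begin{align}
\label{EqnReduce}
\tfrac14 \frob{\Mhat - \Mstar}^2 \; \leq \; \Phi(\Mhat) \; = \; \Exs_A \Phi(A) + \tfrac14 \Exs_A \frob{A - \Mhat}^2 \; \leq \; \max_{B \in \Aset} \Phi(B) + \tfrac{n}{2} \log(2n).
\end{align}

We now average over the data. For any fixed matrix $D$, independence and Hoeffding's lemma give
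\begin{align*}
\Exs e^{\inprod{W}{D}} \; \leq \; \exp \Big( \tfrac18 \sum_{i < j} (D_{ij} - D_{ji})^2 + \tfrac18 \sum_i D_{ii}^2 \Big) \; \leq \; \exp \big( \tfrac14 \frob{D}^2 \big).
\end{align*}
Hence $\Exs e^{\Phi(B)} \leq 1$ for every fixed $B$. Exponentiating~\eqref{EqnReduce} and bounding the maximum by a sum, we obtain
\begin{align*}
\Exs \exp \big( \tfrac14 \frob{\Mhat - \Mstar}^2 \big) \; \leq \; (2n)^{n/2} \, |\Aset| \; \leq \; (2n)^{7n/2}.
\end{align*}
Jensen's inequality now yields $\Exs \frob{\Mhat - \Mstar}^2 \leq 14 n \log(2n)$, and Markov's inequality yields~\eqref{EqnTail}.

\paragraph{Proof of Lemma~\ref{LemRound}:}
Rearranging entries is a linear isometry, and $n! \, (n+1)^{2n} \leq (2n)^{3n}$. By Section~\ref{SecSST}, it therefore suffices to treat all monotone matrices $M$ using one set of at most $(n+1)^{2n}$ values. For integers $a$ and $b$, define
\begin{align*}
\kappa(a,b) \defn \frac{a+1}{(a+b+1)(a+b+2)} \quad \mbox{if $a, b \geq 0$,} \qquad \kappa(a,b) \defn 0 \quad \mbox{otherwise.}
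\end{align*}
Set $M_{uv} = 0$ when $u > n$ or $v > n$. We claim that for all $i, j \in [n]$,
\begin{align}
\label{EqnTelescope}
M_{ij} = \sum_{u,v \in [n]} \Big\{ \kappa(u-i, v-j) \, (M_{uv} - M_{u+1,v}) + \kappa(v-j, u-i) \, (M_{uv} - M_{u,v+1}) \Big\}.
\end{align}
Indeed, the right-hand side involves only entries $M_{i+a,j+b}$ with $a, b \geq 0$. The coefficient of $M_{ij}$ is $2\kappa(0,0) = 1$. Any other such entry of the $n \times n$ matrix has $k \defn a + b \geq 1$, and its coefficient is
\begin{align*}
\kappa(a,b) + \kappa(b,a) - \kappa(a-1,b) - \kappa(b-1,a) \; = \; \frac{k+2}{(k+1)(k+2)} - \frac{k}{k(k+1)} \; = \; 0.
\end{align*}

Since $M$ is monotone, its successive differences along any column or row are non-negative and sum to at most one. So there are independent random variables $U_1, \ldots, U_n, V_1, \ldots, V_n$ with values in $\{0, 1, \ldots, n\}$ such that
\begin{align*}
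\mprob[U_v = u] = M_{uv} - M_{u+1,v} \quad \mbox{and} \quad \mprob[V_u = v] = M_{uv} - M_{u,v+1} \qquad \mbox{for $u, v \in [n]$,}
\end{align*}
any remaining probability being placed at $0$. Define the $n \times n$ matrix $A$ by
\begin{align}
\label{EqnDefnA}
A_{ij} \defn \sum_{v=1}^n \kappa(U_v - i, \, v - j) + \sum_{u=1}^n \kappa(V_u - j, \, u - i).
\end{align}
As a function of $(U,V)$, this formula does not depend on $M$. Thus $A$ lies in a fixed set of at most $(n+1)^{2n}$ matrices. A variable equal to $0$ contributes nothing to~\eqref{EqnDefnA}, so identity~\eqref{EqnTelescope} says exactly that $\Exs_A[A] = M$.

Finally, formula~\eqref{EqnDefnA} writes $A$ as a sum of $2n$ independent random matrices. There are $k+1$ pairs $a, b \geq 0$ with $a + b = k$, and each has $\kappa(a,b) \leq 1/(k+2)$. Every summand therefore has squared Frobenius norm at most
\begin{align*}
\sum_{a,b=0}^{n-1} \kappa(a,b)^2 \; \leq \; \sum_{k=0}^{2n-2} \frac{1}{k+2} \; \leq \; \log(2n).
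\end{align*}
Variances of independent summands add, so $\Exs_A \frob{A - M}^2 \leq 2n \log(2n)$. \qed

\subsection{Proof of lower bound}

Draw $q_1, \ldots, q_{n-1}$ independently and uniformly from $\{\frac12, 1\}$. Set $\Mstar_{i,i+1} = q_i$, set $\Mstar_{ij} = 1$ for $j > i+1$, and complete the matrix by the rule $\Mstar_{ji} = 1 - \Mstar_{ij}$. Read from the top, column $j$ is
\begin{align*}
1, \; \ldots, \; 1, \; q_{j-1}, \; \tfrac12, \; 1 - q_j, \; 0, \; \ldots, \; 0,
\end{align*}
with terms outside the matrix omitted. Each column is non-increasing, so $\Mstar \in \SST$.

By independence, the posterior law of $q_i$ given $Y$ depends only on $Y_{i,i+1}$. The event $Y_{i,i+1} = 1$ has probability $\frac34$. On this event $q_i = 1$ with posterior probability $\frac23$, so the posterior variance is $\frac14 \cdot \frac23 \cdot \frac13 = \frac1{18}$. Every estimator $\Mtil$ thus has mean squared error at least $\frac34 \cdot \frac1{18} = \frac1{24}$ at each of the $2(n-1)$ positions $(i,i+1)$ and $(i+1,i)$. The worst-case risk is at least the risk averaged over $q$, so
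\begin{align*}
\sup_{\Mstar \in \SST} \Exs \frob{\Mtil - \Mstar}^2 \; \geq \; \frac{n-1}{12} \; \geq \; \frac{n}{24}.
\end{align*}
This completes the proof of Theorem~\ref{ThmMain}. \qed

\section{Discussion}
\label{SecDiscussion}

Unbiasedness is what makes chaining unnecessary. If $\Mhat$ is replaced by a nearby point $B$ of a net, the remainder $\inprod{W}{\Mhat - B}$ must still be controlled, and this leads to a sequence of ever finer nets. In~\eqref{EqnReduce}, the corresponding remainder averages to zero for every value of $W$.

Lemma~\ref{LemRound} used the relation $M_{ji} = 1 - M_{ij}$ only to tie the order of the columns to that of the rows. The proof therefore also covers monotone $n \times n$ matrices with unrelated row and column permutations, observed through independent Bernoulli entries. The factor $n!$ becomes $(n!)^2$, and the constant $14$ in the upper bounds becomes $18$.

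A factor of $\log n$ still separates the two sides of~\eqref{EqnMinimax}, and we do not determine which side is sharp. The number of orderings, the number of sampled positions and the variance of $A$ each contribute a term of order $n \log n$, so removing the logarithm by this method would require improving all three. The argument does not address the cost of computing $\Mhat$, or the results of~\cite{SBGW} on polynomial-time estimators.

\end{document}
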